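# Efficient Label Ranking by Linear-Time Soft Projections for Multipartite Preference Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the soft projection problem in label ranking, in which a ranker is moved as little as possible so as to satisfy the edges of a preference graph up to one shared slack variable. Shalev-Shwartz and Singer (2006) solved this problem in $\Theta(k\log k)$ time for complete bipartite graphs on $k$ labels and asked for an extension to multipartite graphs. Linear-time algorithms are known for the bipartite case. We give an exact algorithm with expected running time $O(k)$ for every complete multipartite graph and, more generally, for every interval order. The constant does not depend on the number of layers, so the bound is optimal and covers total orders. We also show that the solution may have $\Omega(k^2)$ knots as a function of the slack. Our algorithm avoids listing them by searching for the optimal slack while compressing the problem.

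## 1. Introduction

Consider an indexer who grades thousands of subject headings for a medical article, on a scale from central to irrelevant. For some headings the indexer can commit only to a range of grades. We would like to learn a ranker that places one heading above another whenever the first was graded unambiguously higher. A natural loss is the largest margin violation over all such pairs. With two grades the pairs form a complete bipartite graph. With more grades they form a complete multipartite graph, and with ranges they form an interval order.

Shalev-Shwartz and Singer (2006) showed that learning with such a loss reduces to a sequence of *soft projections*. Their algorithm, SOPOPO, computes a soft projection in $\Theta(k\log k)$ time when the graph is complete bipartite. Other feedback must first be cut into bipartite pieces with separate slack variables, which changes the loss. They list the multipartite case as a direction for further work.

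In this paper we settle that case. For any number of grades, with or without ranges, the exact soft projection can be computed in expected $O(k)$ time. Randomness affects only the running time.

Sec. 2 defines the problem and reviews earlier work. Sec. 3 derives the algorithm and ends with the main result, Thm. 8. Sec. 4 applies it to batch learning, and Sec. 5 discusses what remains open. Two technical proofs appear in the appendices.

## 2. Problem Setting

We write $[k]=\{1,\dots,k\}$ and $(a)_+=\max\{a,0\}$. A ranker consists of vectors $\mathbf w_1,\dots,\mathbf w_k$, and it assigns the score $\mathbf w_y\cdot\mathbf x$ to label $y$ on instance $\mathbf x$.

Each label $y$ has a range of integer grades $1\le p_y\le q_y\le d$, where grade 1 is the most relevant. The preference graph is
$$E=\{(r,s): q_r<p_s\}. \tag{1}$$
Such graphs are called *interval orders*. When $p_y=q_y$ for all $y$ we obtain the complete multipartite graphs with ordered layers. The graph is given by its ranges. Since there are at most $2k$ endpoints, we take $d\le 2k$.

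Given a current ranker $\mathbf u_1,\dots,\mathbf u_k$, an instance $\mathbf x\ne\mathbf 0$, a target $\boldsymbol\gamma\in\mathbb R^k$ and $C>0$, the soft projection problem is
$$\min_{\mathbf w_1,\dots,\mathbf w_k,\ \xi\ge0}\ \frac12\sum_{y}\|\mathbf w_y-\mathbf u_y\|^2+C\xi
\quad\text{s.t.}\quad \forall (r,s)\in E,\ \ \mathbf w_r\cdot\mathbf x-\mathbf w_s\cdot\mathbf x\ge\gamma_r-\gamma_s-\xi . \tag{2}$$
Arithmetic operations, comparisons and the choice of a random index have unit cost. As in the analysis of SOPOPO, we do not count the inner products that form the input or the vector additions that form the output. Medians are computed in linear time (Blum et al., 1973).

**Related Work.** For bipartite graphs, the dual of Eq. (2) reduces to at most three continuous quadratic knapsack problems, each solvable in linear time (Brucker, 1984). Dedicated methods for these subproblems use bisection (Liu and Ye, 2009), random pivots (Duchi et al., 2008; Li et al., 2014) or variable fixing (Lapin et al., 2016). The exact expected linear-time projection of Li et al. is the closest predecessor of our result. These methods treat at most two layers, and we know of no earlier exact algorithm with a near-linear bound for an unbounded number of layers.

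We borrow several ideas. Ordered thresholds between grades are standard in ordinal regression (Shashua and Levin, 2002; Chu and Keerthi, 2005). For a *fixed* slack they turn Eq. (2) into isotonic regression with piecewise quadratic losses, which dynamic programming solves in $O(k\log k)$ time (see Rote, 2019). We use the known description of isotonic solutions by cuts (Ahuja and Orlin, 2001; Hochbaum and Queyranne, 2003), the pooling of adjacent violators (Ayer et al., 1955), and prune-and-search (Megiddo, 1983b). Our storage of pooled sequences follows the storage of convex hulls by Overmars and van Leeuwen (1981). Davis (2015) used pooling with a varying parameter for a different projection problem.

Our main task is to find the slack itself, for which we use parametric search (Megiddo, 1983a). The strategy of making successive tests cheaper, so that their total cost is linear, is due to Frederickson (1991); see also Frederickson and Zhou (2017).

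## 3. Linear-Time "Soft" Projections

We build the algorithm from the bottom up. First we replace the edges by a chain of thresholds whose costs are sums of squared hinges. Next we solve such chains for a fixed slack, which tells us on which side of a given value the optimal slack lies. As the interval of possible slacks shrinks, we simplify the chain in two ways. We remove hinges whose state no longer changes, and we merge hinge-free parts of the chain into sorted runs that can be accessed by binary search. At any time, one of these two operations is likely to shrink the problem by a constant factor.

### 3.1 Reparametrization by thresholds

A component of $\mathbf w_y-\mathbf u_y$ orthogonal to $\mathbf x$ increases the objective and does not affect the constraints. We may therefore write
$$a_y=\frac{\gamma_y-\mathbf u_y\cdot\mathbf x}{\|\mathbf x\|^2},\qquad \mathbf w_y=\mathbf u_y+(a_y-v_y)\mathbf x,\qquad \xi=z\|\mathbf x\|^2. \tag{3}$$
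After division by $\|\mathbf x\|^2$, Eq. (2) becomes the minimization of $h(z)+Cz$ over $z\ge0$, where
$$h(z)=\min\Big\{\tfrac12\|\mathbf v-\mathbf a\|^2:\ v_r-v_s\le z\ \text{ for all }(r,s)\in E\Big\}. \tag{4}$$
The function $h$ is convex. We denote the minimizer in Eq. (4) by $\mathbf v(z)$. The optimal slack $z^\star$ is unique, because the optimal $\mathbf v$ is unique by strict convexity and $z^\star$ is the least slack feasible for it.

Let $\Delta=\max_y a_y-\min_y a_y$. Since $h(\Delta)=0$, we have $z^\star\in[0,\Delta]$. The case $\Delta=0$ is trivial, so assume $\Delta>0$ and put $\alpha=\min_y a_y-\Delta$ and $\beta=\max_y a_y+\Delta$.

**Lemma 1** *For $j\in[d-1]$ let*
$$f_j(t,z)=\frac12\sum_{y:\,p_y=j+1}(t-a_y)_+^2+\frac12\sum_{y:\,q_y=j}(a_y-z-t)_+^2 . \tag{5}$$
*For $z\in[0,\Delta]$, $h(z)$ is the minimum of $\sum_j f_j(t_j,z)$ over $\alpha\le t_1\le\dots\le t_{d-1}\le\beta$. Given a minimizer $\mathbf t$, the vector $\mathbf v(z)$ is obtained by clipping each $a_y$ to $[t_{p_y-1},\,t_{q_y}+z]$, where $t_0=-\infty$ and $t_d=\infty$.*

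**Proof** For ordered thresholds these intervals are nonempty, and $\sum_jf_j(t_j,z)$ is half the squared distance from $\mathbf a$ to their product. Every $\mathbf v$ in the product is feasible, since $(r,s)\in E$ gives
$$v_r\le t_{q_r}+z\le t_{p_s-1}+z\le v_s+z.$$

It remains to show that $\mathbf v=\mathbf v(z)$ lies in one such product. Clipping all coordinates to $[\min a_y,\max a_y]$ preserves feasibility, so the coordinates of $\mathbf v$ lie in this range. Let $t_j=\min\{v_s:p_s>j\}$, with $t_j=\max a_y$ if the set is empty. These thresholds are ordered and lie in $[\alpha,\beta]$. Their definition gives $v_y\ge t_{p_y-1}$, and feasibility gives $v_y\le t_{q_y}+z$. ∎

SOPOPO lists the $O(k)$ knots of a one-parameter family of solutions and examines the pieces between them. With many layers this approach becomes too expensive.

**Proposition 2** *For every $k=6\ell+1$ with $\ell\ge1$, there are a complete multipartite graph and a vector $\mathbf a$ for which $z\mapsto\mathbf v(z)$ has at least $(k-1)^2/18$ knots, that is, points at which it is not locally affine.*

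The construction is given in Appendix B.

### 3.2 Solving the problem for a fixed slack

A *chain* on an interval $[\alpha,\beta]$ is the problem of minimizing $\sum_{j=1}^m f_j(t_j)$ over $\alpha\le t_1\le\dots\le t_m\le\beta$, where each derivative $g_j=f_j'$ is continuous and nondecreasing. In this subsection the interval is arbitrary. Put $G_c=\sum_{j\le c}g_j$. The *cut* $c(\tau)$ is the largest maximizer of $G_c(\tau)$ over $c\in\{0,\dots,m\}$.

Increasing the numbers $g_j(\tau)$ cannot decrease the cut, because it preserves every inequality $G_c\ge G_{c'}$ with $c>c'$. In particular, $c(\tau)$ is nondecreasing.

**Lemma 3** *Let $t_j=\min(\{\tau\in[\alpha,\beta]:c(\tau)\ge j\}\cup\{\beta\})$. Then $\mathbf t$ is the coordinatewise least minimizer of the chain, and*
$$t_j\le\tau\iff c(\tau)\ge j\qquad\text{for all }\tau\in[\alpha,\beta). \tag{6}$$

**Proof** The condition $c(\tau)\ge j$ reads $\max_{c\ge j}G_c(\tau)\ge\max_{c<j}G_c(\tau)$, so it defines a closed set. Hence $t_j$ is well defined, and Eq. (6) follows from monotonicity. For a feasible $\mathbf s$ let $N_{\mathbf s}(\tau)=|\{j:s_j\le\tau\}|$. Then
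$$\sum_jf_j(s_j)=\sum_jf_j(\beta)-\int_\alpha^\beta G_{N_{\mathbf s}(\tau)}(\tau)\,d\tau .$$
Since $N_{\mathbf t}=c$ on $[\alpha,\beta)$, the vector $\mathbf t$ maximizes the integrand pointwise. Any other minimizer $\mathbf s$ must do so almost everywhere. Thus $N_{\mathbf s}\le N_{\mathbf t}$ almost everywhere, which gives $\mathbf s\ge\mathbf t$. ∎

We call $\mathbf t$ the *least solution*. We shall need to compute it without reading every breakpoint of the derivatives.

Fix $\lambda\ge1$. A *table* is a continuous, nondecreasing, piecewise affine function with at most $2^\lambda$ breakpoints, numbered in nondecreasing order, whose $i$th breakpoint and $i$th affine piece can be read in $O(\lambda)$ time. Suppose each $g_j$ is given as a sum of tables. The *size* of a variable is one plus its number of tables, and the size of a set of variables is the sum of their sizes.

**Lemma 4** *The least solution of a chain of size $n$ can be computed in $O(n\lambda^3)$ time.*

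The proof is given in Appendix A.

### 3.3 Reduced problems

A *center* is a convex combination $\mu(z)$ of the functions $z\mapsto a_y$ and $z\mapsto a_y-z$, for $y\in[k]$. It is affine with slope in $[-1,0]$, and it maps $[0,\Delta]$ into $[\alpha,\beta)$.

The terms of the first sum in Eq. (5) are *lower hinges*, with centers $a_y$. Those of the second sum are *upper hinges*, with centers $a_y-z$. A *square* is a term $\frac12\omega(t-\mu(z))^2$ with a constant weight $\omega>0$ and a center $\mu$. A sum of squares equals a single square, centered at the weighted mean of the centers, plus a polynomial in $z$ of degree at most two.

A *reduced problem* consists of three parts:

- a closed interval $I\subseteq[0,\Delta]$ of positive length that contains $z^\star$;
- a polynomial $Q$ of degree at most two;
- a sequence of $m\le 2k$ variables, each with a cost $f_j$ that is a nonempty sum of hinges and at most one square.

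We require that
$$h(z)=Q(z)+\min_{\alpha\le t_1\le\dots\le t_m\le\beta}\ \sum_jf_j(t_j,z)\qquad\text{for all }z\in I. \tag{7}$$
In addition, the variables without hinges are partitioned into *runs*. A run is a sequence of consecutive variables whose centers are in nondecreasing order for every $z\in I$.

If there are $R$ runs and $H$ hinges, we put
$$n=R+2H,\qquad \lambda=\log_2(32k/n).$$
We maintain the invariant that no run has more than $32k/n$ variables. The algorithm never increases $n$, so this needs to be checked only when a run is created. Lemma 1, with variables that have no terms omitted, gives an initial reduced problem with $I=[0,\Delta]$, $Q=0$, $R=0$ and $n\le4k$.

Each run is stored in a balanced tree. A node holds the number of variables below it and the sum of their squares, as a polynomial in $(t,z)$. Access by rank, sums over a range, splitting and joining then take $O(\lambda)$ time (Tarjan, 1983).

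The *compressed chain* is obtained by replacing each run, with weights $\omega_i$ and centers $\mu_i$, by two consecutive variables whose costs are, in this order,
$$\frac12\sum_i\omega_i(t-\mu_i(z))_+^2\qquad\text{and}\qquad\frac12\sum_i\omega_i(\mu_i(z)-t)_+^2 . \tag{8}$$
For fixed $z\in I$, the derivative of each of these costs is a single table. The compressed chain therefore has size at most $4n$. We denote its least solution by $\mathbf t(z)$ and the derivatives of its costs with respect to $t$ by $g_j(t,z)$.

**Lemma 5** *Every reduced problem has the following properties.*

1. *For $z\in I$, compression does not change the minimum in Eq. (7).*
2. *If $z,z+\epsilon\in I$ and $\epsilon\ge0$, then $t_j(z+\epsilon)\le t_j(z)\le t_j(z+\epsilon)+\epsilon$.*
3. *Given $z_0$ in the interior of $I$, in $O(n\lambda^3)$ time we can select one of $I\cap[0,z_0]$ and $I\cap[z_0,\Delta]$ that contains $z^\star$.*

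**Proof** Fix all variables outside one run, so that the run is confined to an interval $[b,b']$. Since its centers are sorted, it is optimal to clip each center to this interval, at cost
$$\frac12\sum_i\omega_i\big[(b-\mu_i)_+^2+(\mu_i-b')_+^2\big].$$
The first cost in Eq. (8) is nondecreasing in $t$ and the second is nonincreasing. The two new variables are thus optimally placed at $b$ and $b'$, at the same total cost. Replacing the runs one at a time proves the first claim.

Each $g_j$ is a sum of nondecreasing functions of differences $t-\mu(z)$. Centers have slopes in $[-1,0]$, and so
$$g_j(t,z)\le g_j(t,z+\epsilon)\le g_j(t+\epsilon,z). \tag{9}$$
The cuts satisfy the same inequalities, and the formula for $t_j$ in Lemma 3 gives the second claim.

For the third claim, compute $\mathbf t(z_0)$ by Lemma 4. Let $\phi(z)$ be $Q(z)$ plus the compressed cost of this fixed vector at slack $z$. Then $\phi$ is differentiable, $\phi\ge h$ on $I$, and $\phi(z_0)=h(z_0)$. Every subgradient of $h$ at $z_0$ therefore equals $\phi'(z_0)$, which the stored sums give in $O(n\lambda^2)$ time. If $\phi'(z_0)+C\ge0$ then $z^\star\le z_0$, and otherwise $z^\star\ge z_0$. ∎

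We refer to shrinking $I$ in this way as a *test* at $z_0$.

### 3.4 Removing hinges

Although the solution may have quadratically many knots, Lemma 5 implies that each hinge changes its state at most once. Moreover, the slack at which it does so can be found by solving another chain, in which the slack plays the role of the threshold.

**Lemma 6** *If $H\ge1$, then in $O(n\lambda^3)$ time we can obtain a reduced problem with smaller $n$. With probability at least $1/2$, the decrease is at least $H/4$.*

**Proof** For a hinge with center $\mu$ that belongs to variable $j$ of the compressed chain, let $e(z)=t_j(z)-\mu(z)$. By Lemma 5, $e$ is continuous on $I$. It is nonincreasing for a lower hinge and nondecreasing for an upper hinge.

Call the hinge *pending* if $e$ has strictly opposite signs at the two ends of $I$. Two applications of Lemma 4 identify all pending hinges. The *switching point* of a pending hinge is the least zero of $e$ for a lower hinge, and the greatest zero for an upper hinge. It lies in the interior of $I$.

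*Computing one switching point.* Consider a lower hinge with center $a_y$. By Eq. (9), the functions $z\mapsto g_l(a_y,z)$ are nondecreasing, so they are the derivatives of a chain on $I$. By Eq. (6), the cut of this chain at $z$ is at least $j$ exactly when $e(z)\le0$. The $j$th coordinate of its least solution is therefore the switching point.

For an upper hinge with center $a_y-z$, use the functions $\zeta\mapsto g_l(a_y+\zeta,-\zeta)$ on $-I$, which are also nondecreasing by Eq. (9). The $j$th coordinate is now the least $\zeta$ with $e(-\zeta)\le0$, which is minus the switching point.

To apply Lemma 4, we check that a run still contributes one table to each of its two variables. Along either line, the differences $t-\mu_i(z)$ are nondecreasing affine functions of the parameter, and at each parameter value they are nonincreasing in $i$. Binary search splits the run into a prefix where the difference is always nonnegative, a middle part where it changes sign, and a suffix where it is always nonpositive. The zeros in the middle part are sorted by $i$. These zeros are the breakpoints, and the affine pieces come from prefix or suffix sums. Thus one switching point costs $O(n\lambda^3)$ time.

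*The random test.* If there are $U\ge1$ pending hinges, choose one uniformly at random and test at its switching point. A hinge whose switching point is not interior to the new interval is no longer pending. If the chosen hinge has rank $i$ in a fixed ordering by switching points, then at least $\min\{i,U-i+1\}$ hinges cease to be pending. This number is at least one, and it is at least $U/4$ with probability at least $1/2$.

*Simplification.* Solve the compressed chain at both ends of the current interval, and remove every hinge that is not pending, as follows. If $e\ge0$ on $I$, turn a lower hinge into the square of weight one with the same center, and drop an upper hinge. Otherwise $e\le0$ on $I$, and we drop a lower hinge and turn an upper hinge into a square.

For each $z\in I$, this preserves the value and the gradient of the compressed objective at $\mathbf t(z)$. The new objective is convex, so $\mathbf t(z)$ remains a minimizer. The proof of Lemma 5(1) applies to the new costs as well, and so Eq. (7) still holds.

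Finally, combine the squares of each variable and add the leftover polynomials to $Q$. Delete variables with no terms, which does not change the minimum. Every other variable that has lost its last hinge becomes a run of length one. Each removed hinge creates at most one run, so it decreases $n=R+2H$ by at least one. ∎

### 3.5 Merging runs

Call a run *short* if it has at most $16k/n$ variables. Merging two short runs respects the invariant on lengths.

**Lemma 7** *Given $P\ge1$ disjoint pairs of adjacent short runs, in $O(n\lambda^5)$ time we can obtain a reduced problem in which $n$ has decreased by at least $P/2$.*

**Proof** First fix $z$ and one pair. Number its variables consecutively, with the first run ending at index $l$. If $\mu_l\le\mu_{l+1}$, the runs can simply be concatenated. Otherwise the function
$$\psi(\tau)=\sum_{i>l}\omega_i(\tau-\mu_i)_+-\sum_{i\le l}\omega_i(\mu_i-\tau)_+$$
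is strictly increasing and has a zero $\theta\in(\mu_{l+1},\mu_l)$. The set
$$S=\{i\le l:\mu_i>\theta\}\cup\{i>l:\mu_i<\theta\}$$
consists of consecutive indices, and $\sum_{i\in S}\omega_i(\theta-\mu_i)=0$.

Let $\mathbf t$ be any feasible vector, and let $\bar t$ be its weighted mean on $S$. Replacing its coordinates in $S$ by $\bar t$ preserves feasibility. Since both $\omega_i(t_i-\bar t)$ and $\omega_i(\theta-\mu_i)$ sum to zero over $S$,
$$\sum_{i\in S}\omega_i\big[(t_i-\mu_i)^2-(\bar t-\mu_i)^2\big]=\sum_{i\in S}\omega_i(t_i-\bar t)^2+2\sum_{i\in S}\omega_i(t_i-t_l)(\theta-\mu_i).$$
Every term on the right is nonnegative. We may therefore pool $S$ into one variable, carrying the sum of its squares, without changing the minimum. The pooled center is $\theta$, so the resulting centers are sorted.

The set $S$ is found by binary searches on the signs of $\psi(\mu_i)$. Evaluating $\psi(\mu_i)$ takes another binary search among the centers, followed by range sums. The whole search thus makes $O(\lambda^2)$ sign queries, each prepared in $O(\lambda)$ time. Since the weights do not depend on $z$, each query concerns an affine function of $z$ determined by the earlier answers.

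Now run all $P$ searches with $z$ unspecified. If a query has constant sign (positive, negative or zero) on the interior of $I$, answer it at once. Otherwise its function has a unique zero in the interior, and the search waits. While more than $P/2$ searches are waiting, test at the median of their zeros and resume. Each test removes at least half of these zeros from the interior of $I$, so it answers more than $P/4$ queries. There are $O(P\lambda^2)$ queries in all. Hence we make $O(\lambda^2)$ tests, at a total cost of $O(n\lambda^5)$.

At least $P/2$ searches have now finished. The outcome of each is valid for every $z$ in the interior of $I$. By continuity, the order of the new centers and the equality of the minima extend to the endpoints. We carry out these merges by splitting and joining trees, add the leftover polynomials to $Q$, and abandon the other searches. ∎

### 3.6 Putting the pieces together

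The complete procedure is shown in Fig. 1.

```
INPUT:  instance x; target γ; ranges [p_y, q_y]; ranker u_1..u_k; C

INITIALIZE:
    Compute a by Eq. (3) and form the reduced problem of Lemma 1

WHILE n ≥ 2:
    In each maximal stretch of consecutive short runs,
        pair the runs from left to right
    Let P be the number of pairs
    If H ≥ P   remove hinges (Lemma 6)
    Else       merge runs    (Lemma 7)

SOLVE:
    z* = the minimizer of Q(z) + Cz over I
    Solve the chain of Lemma 1 at z* (Lemma 4) and clip to obtain v

OUTPUT: w_y = u_y + (a_y − v_y) x for all y, and ξ = z* ‖x‖²
```

Figure 1: Soft projection for multipartite graphs and interval orders.

**Theorem 8** *Let $E$ be any graph of the form (1), in particular any complete multipartite graph with ordered layers. The algorithm in Fig. 1 always returns the exact solution of Eq. (2). Its expected running time is $O(k)$, with an absolute constant.*

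**Proof** Each iteration decreases $n$, so the loop ends with $n\le1$. There are then no hinges and at most one run. Placing every remaining variable at its center is feasible and costs zero, so Eq. (7) gives $h=Q$ on $I$. Since $z^\star\in I$, the algorithm finds $z^\star$. Lemma 1 then gives the solution, and Lemma 4 with $\lambda=1$ computes it in $O(k)$ time.

It remains to bound the cost of the loop. Let $L$ be the number of runs that are not short. There are at most $2k$ variables, so $L<n/8$. The short runs form at most $H+L+1$ stretches, and each stretch leaves at most one run unpaired. Therefore
$$n\le 2P+(H+L+1)+L+2H<2P+3H+\frac n4+1 .$$
For $n\ge2$ this gives $2P+3H>n/4$, and so $\max\{H,P\}>n/20$. Put $\rho=79/80$. By Lemmas 6 and 7, conditioned on the past, each iteration reduces $n$ to at most $\rho n$ with probability at least $1/2$.

For each $i\ge0$, the expected number of iterations that start with $4k\rho^{i+1}<n\le4k\rho^i$ is thus at most two. In such an iteration $\lambda=O(i+1)$. The expected total cost is
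$$O\Big(k\sum_{i\ge0}\rho^i(i+1)^5\Big)=O(k).\qquad∎$$

The bound is optimal up to its constant, since there are $k$ coefficients to output.

## 4. From one example to a training set

Suppose we are given examples $(\mathbf x^i,\boldsymbol\gamma^i,E^i)$ with $\mathbf x^i\neq\mathbf 0$ and weights $C_i>0$. The batch problem is
$$\min_{\mathbf w_1,\dots,\mathbf w_k}\ \frac12\sum_y\|\mathbf w_y\|^2+\sum_iC_i\max_{(r,s)\in E^i}\big(\gamma^i_r-\gamma^i_s-(\mathbf w_r-\mathbf w_s)\cdot\mathbf x^i\big)_+ . \tag{10}$$
Its dual has one block of edge variables for each example.

We use two results of Shalev-Shwartz and Singer (2006, Sec. 4.2 and Thm. 6), which they prove for arbitrary finite systems of linear constraints with one slack per system. First, maximizing the dual over one block is the dual of a soft projection. Second, if one starts at zero and repeatedly maximizes over a block that offers the largest increase, then the dual values converge to the optimum.

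**Corollary 9** *If every $E^i$ is of the form (1), this convergent procedure can be run on Eq. (10) without decomposing the graphs. Computing one block update and its increase takes $O(k)$ vector operations and $O(k)$ additional expected time. Only $k$ dual coefficients are stored per example.*

**Proof** Let $\delta^i_y$ be the sum of the dual variables of example $i$ on edges leaving $y$, minus their sum on edges entering $y$. Then $\mathbf w_y=\sum_i\delta^i_y\mathbf x^i$, and the dual objective is
$$\sum_i\boldsymbol\delta^i\cdot\boldsymbol\gamma^i-\frac12\sum_y\|\mathbf w_y\|^2.$$
It therefore suffices to maintain the vectors $\boldsymbol\delta^i$ and $\mathbf w_y$. To update block $i$, apply Thm. 8 with $\mathbf u_y=\mathbf w_y-\delta^i_y\mathbf x^i$ and $C=C_i$. By Eq. (3), the new value of $\boldsymbol\delta^i$ is $\mathbf a-\mathbf v$. ∎

## 5. Discussion

We have shown that a soft projection with any number of grades has the same asymptotic expected cost as one with two grades. Equivalently, Thm. 8 evaluates the proximal operator of $\mathbf v\mapsto C\max_{(r,s)\in E}(v_r-v_s)_+$. For a total order, this function is $C$ times the maximum drawdown of the sequence $\mathbf v$.

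Our results are theoretical. We have not optimized the constants or run experiments, and for two layers the existing algorithms are simpler. Randomness enters only through the choice of a hinge in Lemma 6, so a deterministic linear-time method for finding an approximate median of the switching points would make the whole algorithm deterministic. It also remains open whether linear time is possible for general partial orders, where a single chain of thresholds no longer suffices.

## Appendix A. Proof of Lemma 4

We write $l..e$ for the chain formed by variables $l,\dots,e$. A *block* of a solution is a maximal set of variables with equal values.

**Lemma 10** *Let $\mathbf t$, $\mathbf s$ and $\mathbf s'$ be the least solutions of $1..m$, $1..l$ and $l+1..m$, where $1\le l<m$.*

*(a) If $s_l\le s'_{l+1}$, then $\mathbf t=(\mathbf s,\mathbf s')$.*

*(b) If $t_l<t_{l+1}$, then $\mathbf t=(\mathbf s,\mathbf s')$.*

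*(c) For $j\le l$, we have $t_j=\min\{s_j,t_{l+1}\}$.*

**Proof** In (a), the vector $(\mathbf s,\mathbf s')$ is the least minimizer of the relaxation that omits $t_l\le t_{l+1}$, and it is feasible.

In (b), move the first part of $\mathbf t$ slightly toward $\mathbf s$. This preserves feasibility. By convexity it would decrease the cost if that part were not optimal for $1..l$. The part is therefore optimal, and so it is at least $\mathbf s$. The moved vector is also a minimizer, so it is at least $\mathbf t$, which gives the reverse inequality. The second part is treated in the same way.

In (c), for $\tau<t_{l+1}$ the cut of the whole chain is at most $l$, so it equals the cut of $1..l$. For these $\tau$, Eq. (6) shows that $t_j\le\tau$ exactly when $s_j\le\tau$. Together with $t_j\le t_{l+1}$, this proves the claim. ∎

**Lemma 11** *For a given $j$ in a chain of size $n$, the value $t_j$ and the block containing $j$ can be computed in $O(n\lambda^3)$ time.*

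**Proof** Maintain an open bracket $(\tau^-,\tau^+)$ with $\tau^-\le t_j\le\tau^+$, and an increasing list of candidates that contains $c(\tau)$ for every $\tau$ in the bracket. Initially the bracket is $(\alpha,\beta)$ and the list is $0,\dots,m$.

For consecutive candidates $c<c'$, store the difference $G_{c'}-G_c$ as an affine function plus a linked list of *live* tables, namely those with a breakpoint in the bracket. A table that ceases to be live is added to the affine part.

A difference is *decided* if it has no live tables and is either nonnegative throughout the bracket or negative throughout it. In the first case $c$ is never the cut, and in the second $c'$ is never the cut. Delete that candidate and add together its two adjacent differences, or discard the only adjacent one. This takes constant time. Repeat until no difference is decided.

If several candidates remain, perform the following round. Each live table proposes the median of its breakpoints in the bracket. Each difference without live tables proposes its zero, which is unique and lies in the bracket. Let $\tau$ be the median of the $N$ proposals. Compute $c(\tau)$ from the stored differences, and set $\tau^+=\tau$ if $c(\tau)\ge j$ and $\tau^-=\tau$ otherwise. Then update the live tables and resume the deletions. Apart from the deletions, the round costs $O(N\lambda^2)$.

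At least $N/2$ proposals lie outside the new bracket. A table that made such a proposal loses at least half of its breakpoints in the bracket, which happens at most $\lambda+1$ times per table. A difference that made such a proposal becomes decided and disappears in the ensuing deletions. This happens at most $2m$ times in all, since each deletion destroys at most two differences. The total number of proposals is therefore $O(n\lambda)$, and the total time is $O(n\lambda^3)$.

When a single candidate $c$ remains, Eq. (6) gives $t_j=\tau^-$ if $c\ge j$, and $t_j=\tau^+$ otherwise. The block of $j$ ends at $c(t_j)$, or at $m$ if $t_j=\beta$. It starts just after $\lim_{\tau\uparrow t_j}c(\tau)$, or at $1$ if $t_j=\alpha$. The values and left slopes of the functions $G_c$ at $t_j$ determine both indices in $O(n\lambda^2)$ time. ∎

**Proof of Lemma 4** We describe a pass that costs $O(n\lambda^3)$ and leaves independent unsolved chains of total size at most $n/2$. Recursion then proves the lemma. Throughout, $|\cdot|$ denotes size.

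*The pass.* Read the variables from left to right in batches. After reading $1..e$, maintain a stack that partitions these variables into consecutive segments, each marked *solved* or *open*. The invariant is that the least solution $\mathbf s$ of $1..e$ increases strictly across each segment boundary and has a known constant value on each solved segment.

Let the next batch be $e+1..e'$. Let $\mathbf t$ be the least solution of $1..e'$, and let $B$ be its block containing $e+1$. By Lemma 10(c), $\mathbf t$ agrees with $\mathbf s$ to the left of $B$. We restore the invariant by truncating the old partition at the start of $B$, adding $B$ as a solved segment, and adding the rest of the batch, if any, as an open segment.

The *window* $W$ of this step runs from the start of the old segment containing the variable just before $B$ up to $e'$. If $B$ starts at 1, then $W=1..e'$. The following batch consists of one new variable, followed by as many further variables as fit within size $|W|/4$. The first batch is variable 1 alone.

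*A step costs $O(|W|\lambda^3)$.* Call $l+1..e'$ *admissible* if $l=0$ or $l+1$ starts an old segment. Let $\mathbf t'$ be its least solution, and use Lemma 11 to find the block of $e+1$ in $\mathbf t'$. Accept the result if $l=0$ or this block does not contain $l+1$.

An accepted result is correct. This is clear for $l=0$. For $l>0$, Lemma 10(b) shows that $\mathbf s$ restricts to the least solutions of $1..l$ and $l+1..e$. Since $t'_{l+1}<t'_{e+1}$, part (c) gives $t'_{l+1}=s_{l+1}>s_l$. Part (a) then gives $\mathbf t=(s_1,\dots,s_l,\mathbf t')$.

Conversely, every admissible chain containing $W$ is accepted. Indeed, if $l>0$ then $l+1$ lies to the left of $B$, so
$$t_l=s_l<s_{l+1}=t_{l+1}<t_{e+1},$$
and part (b) shows that $\mathbf t'$ is the restriction of $\mathbf t$.

For $b=1,2,4,\dots$ we therefore try the longest admissible chain of size at most $b$, if there is one. Since $W$ is admissible, we succeed by the time $b\ge|W|$. The total cost, including the update of the stack, is $O(|W|\lambda^3)$.

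*The pass costs $O(n\lambda^3)$.* Let $A_i$ and $W_i$ be the batch and the window of step $i$. If batch $i+2$ exists, its first variable did not fit into batch $i+1$, so $|W_i|<4(|A_{i+1}|+|A_{i+2}|)$. Each of the last two windows has size at most $n$. Hence $\sum_i|W_i|\le10n$.

*At most half of the size stays open.* Let $i_1<i_2<\dots$ index the batches that contain a variable which is open at the end. The first variable of a batch is always solved, so $i_1\ge2$ and the open part of batch $i_r$ has size at most $|W_{i_r-1}|/4$.

A variable that is open at the end belongs to none of the blocks $B$, and its segment always lies within its own batch. Thus every block found after step $i_r$ lies to the right of an open variable of batch $i_r$, and the corresponding window starts in batch $i_r$ or later. This applies to $W_{i_{r+2}-1}$, whereas $W_{i_r-1}$ ends before batch $i_r$.

The windows $W_{i_r-1}$ with odd $r$ are therefore pairwise disjoint, and so are those with even $r$. Their sizes sum to at most $2n$, so the open segments have total size at most $n/2$. By Lemma 10(b), these segments can be solved independently. ∎

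## Appendix B. Proof of Proposition 2

Let $\epsilon>0$ be sufficiently small and $D$ sufficiently large in terms of $\ell$. Place one label with $a_y=0$ in grade 2. For each $i\in[\ell]$, add:

- two labels of grade 1 with $a_y=D-(4i-3)$;
- two labels of grade 2 with $a_y=4i-1$;
- one label of grade $2i+1$ with $a_y=D+i\epsilon$;
- one label of grade $2i+2$ with $a_y=i\epsilon$.

Write $z=D-2\eta$ with $\eta\in[1,4\ell+1]$, and substitute $t=\sigma+\eta$ in Eq. (5). For large $D$, the costs of the even thresholds vanish whenever $|\sigma|\le4\ell+1$. The derivatives for the odd thresholds are
$$g_1=(\eta+\sigma)_++2\sum_{i=1}^\ell\big[(\eta+\sigma-4i+1)_+-(\eta-\sigma-4i+3)_+\big],$$
$$g_{2i+1}=(\eta+\sigma-i\epsilon)_+-(\eta-\sigma+i\epsilon)_+ .$$
They are strictly increasing in $\sigma$, and $g_{2i+1}$ vanishes at $i\epsilon$.

Ignore the even costs for a moment. Given the first threshold $\sigma_1$, the optimal choice is $\sigma_{2i+1}=\max\{\sigma_1,i\epsilon\}$. The optimal $\sigma_1=\sigma_1(\eta)$ is therefore the unique zero of $g_1+\sum_i(g_{2i+1})_+$. It is continuous in $\eta$ and lies in $[-\eta,\eta]$. Setting $\sigma_{2i}=\sigma_{2i-1}$ makes the even costs zero, so this solution is optimal for the full chain.

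At $\sigma=0$, the function $g_1+\sum_i(g_{2i+1})_+$ equals $1$ for $\eta=1,5,\dots,4\ell+1$, and it equals $-1$ for $\eta=3,7,\dots,4\ell-1$. Hence $\sigma_1<0$ at the first set of points and, for small $\epsilon$, $\sigma_1>\ell\epsilon$ at the second.

By Lemma 1, the label of grade $2i+2$ has
$$v_y=\eta+i\epsilon+(\sigma_1(\eta)-i\epsilon)_+ .$$
On each of the $2\ell$ intervals between consecutive odd values of $\eta$, the last term is zero near one end and positive at the other. It therefore has a knot in that interval at a point where $\sigma_1(\eta)=i\epsilon$. These points are distinct for distinct $i$, which gives $2\ell^2=(k-1)^2/18$ knots. ∎
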